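# A Quadratic Communication Barrier for Tracking Centralized Play over Competing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two competing networks that run a diffusion strategy reproduce each step of centralized stochastic gradient play up to a small perturbation. We ask how long any strategy can stay near the centralized trajectory itself when the cross-team links carry finitely many bits. We consider smooth games with bounded iterates, additive gradient noise of bounded support and density, and nondegenerate third derivatives coupling the teams. For these games, and teams that pool their information internally, $n$ iterations can be tracked with $o(n^2)$ bits and vanishing mean-square error if and only if the sensitivity of the recursion is subexponential in probability. If the sensitivity grows exponentially in $\mu n$, where $\mu$ is a small step-size, then a small constant error costs $\Theta(\mu n^2)$ bits once $n$ exceeds a multiple of $\mu^{-1}\ln(1/\mu)$. With $C$ bits per iteration, for $C$ above a fixed constant, the longest horizon that can then be tracked is $\Theta((C+\ln(1/\mu))/\mu)$. We construct a zero-sum game to which these bounds apply.

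## 1. Introduction

### 1.1 Problem Formulation

Two teams of agents choose actions $x\in\mathbb R^{M_1}$ and $y\in\mathbb R^{M_2}$ to minimize their respective costs $J^{(1)}(x,y)$ and $J^{(2)}(x,y)$. Write $z=(x,y)$, $M=M_1+M_2$ and $F=(\nabla_xJ^{(1)},\nabla_yJ^{(2)})$. A processor holding all the data would run

$$z_i=z_{i-1}-\mu\big(F(z_{i-1})+(a_i,b_i)\big),\tag{1}$$

where $a_i$ and $b_i$ are the gradient noises, averaged over the agents of the first and second team.

Vlaski and Sayed [1] introduced a decentralized counterpart of (1) that needs only a few links between the teams. Without convexity, they show that it obeys (1) up to an additional term $\mu d_i$ with $\mathbb E\|d_i\|^2=O(\mu^2)$. From a common starting point, Gronwall's inequality converts such a guarantee into closeness of trajectories for order $\mu^{-1}\ln(1/\mu)$ iterations. We ask whether a better strategy can extend this horizon.

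The teams produce estimates $\widehat z_i=(\widehat x_i,\widehat y_i)$. Their error, and the sensitivity of the trajectory they follow, are

$$\mathcal E_n\triangleq\frac1n\sum_{i=1}^n\|\widehat z_i-z_i\|^2,\qquad S_n\triangleq\max_{0\le i\le j\le n}\Big\|\frac{\partial z_j}{\partial z_i}\Big\|,\tag{2}$$

where derivatives are taken with the noise held fixed. We call the game *chaotic* if there are $h,T_0>0$ such that

$$\mathbb P\big(S_n\ge e^{h\mu n}\big)\ge\tfrac34\quad\text{for all small }\mu\text{ and all }n\ge T_0/\mu.\tag{3}$$

This is a finite-time form of a positive Lyapunov exponent. No hyperbolicity is required.

Our results hold under Assumptions 1–3 below, which require smoothness, bounded noise with a bounded density, bounded iterates and curved coupling. Theorem 1 shows that, beyond a multiple of the Gronwall horizon, exponentially sensitive trajectories cannot be tracked to a small constant error with fewer than order $\mu n^2$ bits. Theorem 2 gives matching upper bounds for teams that pool their information. Theorem 3 exhibits a chaotic zero-sum game that meets our assumptions and those of [1]. For that game, no strategy sending $O(\ln(1/\mu))$ cross-team bits per iteration beats the Gronwall horizon by more than a constant factor, and no finite rate suffices for all time.

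### 1.2 Related Works

Zhao, Cai and Sayed [2] extend [1] and prove an $O(\mu)$ steady-state error for strongly monotone games. Wei and Wang [3] determine the centroid bias in quadratic zero-sum games. Communication cost has been studied for reaching an equilibrium, in rounds [4] and with compressed increments [5], and for finding fixed points of privately held maps [6]. In our problem both costs are public, and only the samples are private. Chaotic learning dynamics are known in several classes of games [7, 8].

The closest results are the data-rate theorems of networked estimation. When an encoder observes the state, the required capacity is finite and is governed by the unstable eigenvalues [9] or by entropy [10, 11]. Kawan and Yüksel [12] show that noise can make the required capacity diverge as the tolerated error tends to zero. In our setting nobody observes $z_i$, since it depends on the samples of both teams. We show that this makes the required capacity infinite at a *fixed* error, although the trajectory can be described at a finite rate. We know of no earlier lower bound for this problem that is superlinear in the horizon.

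The proof borrows several ideas.

- Abelson [13] bounds the number of smooth real-valued messages by the rank of a mixed Hessian. We need a bound in bits that is uniform as the number of inputs grows.
- Our bilinear estimate is a continuous form of the inner-product bound of Chor and Goldreich [14]. The cost of interleaved group products [15] is a discrete relative of our result.
- Approximating a random variable differently at each frequency is a device from [16, 17].
- Lemma 5 is Yomdin's argument for curves [18], which Burguet [19] also uses to relate derivative growth to entropy. The counting of exceptional times follows Katok [20].

## 2. Algorithm Development

### 2.1 Network Model

We charge only for bits that pass between the teams. Both teams know the costs, $\mu$, $n$ and $z_0$, and they share random coins. Team 1 knows $a_1,\dots,a_n$ in advance, and team 2 knows $b_1,\dots,b_n$. The samples of individual agents give no further power, because a team can generate them from their averages and its coins.

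A *$B$-bit protocol* exchanges at most $B$ bits in any number of rounds. Each bit is a measurable function of the sender's noise, the coins and the earlier bits. At the end, team 1 outputs all $\widehat x_i$ and team 2 outputs all $\widehat y_i$. Lower bounds in this model apply to every topology and to every decentralized strategy with digital cross-team links.

We use one standard property. Once the coins are fixed, there are at most $2^B$ transcripts, and the inputs $(a,b)$ that produce a given transcript form a product set.

**Assumption 1 (Smoothness).** *The map $F$ is $C^\infty$, and it and its derivatives of each order are bounded. In particular, $\|F\|\le G$ and $\|DF\|\le\delta$.*

**Assumption 2 (Gradient noise).** *The vectors $a_1,b_1,a_2,b_2,\dots$ are independent, have entries in $[-\sigma,\sigma]$, and have densities bounded by a common constant.*

Throughout, $\mu\le\mu_0$, where $\mu_0\le\min\{1/2,1/(2\delta)\}$ is sufficiently small for the game. The letters $\kappa$ and $c$ denote positive constants that may change from line to line. They may depend on the game and the noise bounds, but never on $\mu$, the number of iterations or the protocol.

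### 2.2 Rounded Gradient Play

The upper bounds come from ordinary differential quantization. See [5] for a related use of increments in games.

> **Algorithm 1.** Choose an integer $q\ge0$ and set $\Delta=\mu(G+\sigma)2^{-q}$ and $\widehat z_0=z_0$. Let $\bar z_i$ be $\widehat z_i$ with each entry rounded to the nearest multiple of $\Delta$. At iteration $i$, the teams compute
> $$\widehat x_i=\widehat x_{i-1}-\mu\big(\nabla_xJ^{(1)}(\bar z_{i-1})+a_i\big),\qquad \widehat y_i=\widehat y_{i-1}-\mu\big(\nabla_yJ^{(2)}(\bar z_{i-1})+b_i\big),$$
> and each sends its part of $\bar z_i-\bar z_{i-1}$ to the other.

Every transmitted entry is a multiple of $\Delta$ of magnitude at most $(2^q+1)\Delta$. Hence $M(q+3)$ bits per iteration suffice.

**Lemma 1 (Achievable accuracy).** *Under Assumptions 1–2, Algorithm 1 has the following properties.*

1. *The iterates $\widehat z_i$ obey (1) with an additional term $-\mu d_i$, where $\|d_i\|\le\delta\sqrt M\Delta$.*
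2. *For all $i$, $\|\widehat z_i-z_i\|\le\sqrt M\Delta e^{\delta\mu i}$.*
3. *If $\kappa(\mu nS_n)^2\Delta\le1$, then $\mathcal E_n\le\Delta$.*

*Proof.* For the first claim, take $d_i=F(\bar z_{i-1})-F(\widehat z_{i-1})$. The error $e_i=\widehat z_i-z_i$ then satisfies $\|e_i\|\le(1+\delta\mu)\|e_{i-1}\|+\mu\|d_i\|$, which gives the second.

For the third, write $e_i=(I-\mu DF(z_{i-1}))e_{i-1}+r_i$, where $\|r_i\|\le\kappa'\mu(\|e_{i-1}\|^2+\Delta)$. If $\|e_i\|^2\le\Delta$ for all $i<j\le n$, then $\|e_j\|\le2\kappa'\mu nS_n\Delta$. With $\kappa=4\kappa'^2$ this is at most $\sqrt\Delta$, and induction finishes the proof. ∎

Thus a one-step guarantee of the kind proved in [1] costs only $3M$ bits per iteration. If one team knew both noise sequences, it could compute $z_i$ and send rounded increments. The same rate would then give $\mathcal E_n=O(\mu^2)$ for every $n$.

## 3. Tracking Analysis

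For affine $F$, the trajectory is a sum of two terms, each known to one team and each encodable at a finite rate. A superlinear lower bound therefore needs a nonlinear interaction.

**Assumption 3 (Confinement and curved coupling).** *There is a compact set $U$ that contains all iterates of (1), for every $\mu\le\mu_0$ and every noise sequence with entries in $[-\sigma,\sigma]$. For some $\gamma>0$,*

$$\big\|\nabla_x\nabla_y^{\mathsf T}(p^{\mathsf T}F)(z)\big\|\ge\gamma\|p\|\qquad\text{for all }z\in U,\ p\in\mathbb R^M.\tag{4}$$

Condition (4) is generic as soon as, for example, both actions have dimension at least four.

**Lemma 2 (Genericity of curvature).** *Let $M_1M_2\ge2M$ and let the costs be smooth. For almost every cubic form $P$, the game $(J^{(1)}+P,\ J^{(2)}-P)$ satisfies (4) on every compact set, with $\gamma$ depending on $P$ and the set.*

*Proof.* Fix $z$ and a unit vector $p=(p_x,p_y)$. The matrix in (4) is an affine function of $P$, and this function is onto. Indeed, if $p_x\ne0$, the form $\frac12\sum_ly_l\,x^{\mathsf T}A_lx$ with symmetric $A_l$ contributes the arbitrary columns $A_lp_x$. The case $p_y\ne0$ is symmetric.

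The triples $(z,p,P)$ at which the matrix vanishes therefore form a submanifold of codimension $M_1M_2$. The pair $(z,p)$ has only $2M-1$ dimensions, so the projection of this submanifold to the space of cubic forms has measure zero. For $P$ outside the projection, compactness gives $\gamma$. ∎

We first study a window of $m$ consecutive iterations, with the coins and all noise outside the window fixed. Number its iterations $1,\dots,m$. Its last iterate is a function $Z(a,b)$ of the noise $(a,b)\in[-\sigma,\sigma]^{mM}$ inside the window. Set

$$\Gamma\triangleq e^{\mu m}/\mu\ge\max\{2,m\},\qquad \ell\triangleq M+2,\qquad R\triangleq\lfloor m/\ell\rfloor.$$

**Lemma 3 (Cross-team interaction).** *Under Assumptions 1–3, the derivatives of $Z$ of orders one to three have norm at most $\Gamma^\kappa$. At every point of the cube and for every unit $k\in\mathbb R^M$, the matrix $H=\nabla_a\nabla_b^{\mathsf T}(k^{\mathsf T}Z)$ has at least $R$ singular values of size $\Gamma^{-\kappa}$ or more.*

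*Proof.* Differentiate (1). In each iteration, the norm of a derivative is multiplied by at most $1+\delta\mu$ and increased by $\mu$ times a fixed polynomial in the norms of the lower derivatives. Induction on the order gives the first claim.

Let $\zeta_i$ and $\zeta_i'$ be the first variations of $z_i$ caused by a perturbation $\alpha$ of $a$ and a perturbation $\beta$ of $b$. Thus

$$\zeta_i=(I-\mu DF(z_{i-1}))\zeta_{i-1}-\mu(\alpha_i,0),$$

and $\zeta_i'$ obeys the same recursion with $(0,\beta_i)$. Put $p_i=(\partial z_m/\partial z_i)^{\mathsf T}k$, so that $\|p_i\|\ge(1-\delta\mu)^m\ge e^{-2\delta\mu m}$. Differentiating twice gives

$$\alpha^{\mathsf T}H\beta=-\mu\sum_{i=1}^mp_i^{\mathsf T}D^2F(z_{i-1})[\zeta_{i-1},\zeta'_{i-1}].\tag{5}$$

Take $R$ disjoint blocks of $\ell$ consecutive iterations, and consider the block $s+1,\dots,s+\ell$. By (4), there are unit vectors $e,e'$ with

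$$p_s^{\mathsf T}D^2F(z_s)[(e,0),(0,e')]\ge\gamma\|p_s\|.$$

Let $t\in\mathbb R^{\ell-1}$ and $t_\ell=0$. There is a unique $\alpha$ supported on the block for which the $x$-part of $\zeta_{s+j}$ equals $t_je$ for $1\le j\le\ell$. Likewise, there is a unique $\beta$ supported on the block for which the $y$-part of $\zeta'_{s+j}$ equals $t_je'$. Both are linear in $t$ and have norm at most $\kappa\|t\|/\mu$. Within the block, the $y$-part of $\zeta$ and the $x$-part of $\zeta'$ are $O(\mu\|t\|)$.

Requiring these last two parts to vanish at time $s+\ell$ imposes $M$ linear conditions on $t\in\mathbb R^{M+1}$. Choose a unit solution. Both variations then vanish outside the block. Inside it, $z_i=z_s+O(\mu)$ and $p_i=p_s+O(\mu\|p_s\|)$, so (5) gives

$$|\alpha^{\mathsf T}H\beta|\ge\mu(\gamma-\kappa\mu)\|p_s\|\ge\tfrac12\mu\gamma e^{-2\delta\mu m}.$$

If $\alpha$ and $\beta$ come from different blocks, every term of (5) is zero. After normalization, we have two orthonormal families of $R$ vectors on which $H$ is diagonal, with entries of magnitude at least $c\mu^3e^{-2\delta\mu m}\ge\Gamma^{-\kappa}$. The bound on the singular values follows. ∎

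The next lemma turns this interaction into a limit on precision. Up to lower-order terms, a transcript of $B$ bits reveals only $O(B/m)$ digits of $Z$.

**Lemma 4 (Limit of cross-team learning).** *Under Assumptions 1–3, there is a constant $\kappa_0$ with the following property. Let $m\ge\kappa_0$, let $\Pi$ be the transcript of a $B$-bit protocol, and suppose that*

$$\ln N\ge\kappa_0\big(B/m+\mu m+\ln(1/\mu)\big).\tag{6}$$

*If each transcript $\pi$ is assigned a Borel set $E_\pi\subset\mathbb R^M$ of volume at most $V$, then*

$$\mathbb P(Z\in E_\Pi)\le\kappa_0\big(N^MV+N^{-1/10}\big).\tag{7}$$

*Proof.* Write $\jmath=\sqrt{-1}$.

*Step 1: a bilinear estimate.* Let $f,g$ have modulus at most one and be supported on $[0,1]^{mM_1}$ and $[0,1]^{mM_2}$. If a matrix $W$ has $R$ singular values of size at least $s$, then

$$\Big|\iint f(u)g(v)e^{-\jmath u^{\mathsf T}Wv}\,du\,dv\Big|\le\kappa^ms^{-R/2}.\tag{8}$$

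To see this, note that $|f(u)|\le\kappa^me^{-\|u\|^2/2}$, and likewise for $g$. These bounds survive rotations, so we may take $W$ diagonal. Fix all but the first $R$ coordinates of $u$ and $v$. By Cauchy–Schwarz and Plancherel, the remaining integral is at most $(2\pi/s)^{R/2}$ times the two $L^2$ norms. Integrating the Gaussian bounds over the fixed coordinates gives (8).

*Step 2: frequency bands.* Define measures $\nu_\pi(E)=\mathbb P(\Pi=\pi,\ Z\in E)$. Take a Schwartz function $\psi$ whose Fourier transform equals one for $\|k\|\le1$ and zero for $\|k\|\ge2$. Set $\psi_\lambda(z)=\lambda^M\psi(\lambda z)$ and $\varphi_\lambda=\psi_{2\lambda}-\psi_\lambda$. As distributions,

$$\nu_\pi=\nu_\pi*\psi_N+\sum_{\lambda\in\{N,2N,4N,\dots\}}\nu_\pi*\varphi_\lambda.\tag{9}$$

The masses of the $\nu_\pi$ sum to one, so $\sum_\pi\|\nu_\pi*\psi_N\|_\infty\le\kappa N^M$.

*Step 3: quadratic approximation.* For a given $\lambda$, divide the noise cube into cubic cells of side $r=2\sigma/\lceil\lambda^{2/5}\rceil$. On each cell, replace $Z$ by its second-order Taylor polynomial at the lowest corner. Call the result $Z_\lambda$, and set $\nu_{\pi,\lambda}(E)=\mathbb P(\Pi=\pi,\ Z_\lambda\in E)$.

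Lemma 3 gives $\|Z-Z_\lambda\|\le\Gamma^\kappa\lambda^{-6/5}$. Translating $\varphi_\lambda$ by $w$ changes it by at most $\kappa\lambda\|w\|$ in $L^1$. Hence

$$\sum_\pi\|(\nu_\pi-\nu_{\pi,\lambda})*\varphi_\lambda\|_1\le\Gamma^\kappa\lambda^{-1/5}\le\lambda^{-1/10},\tag{10}$$

where the last step uses (6) with $\kappa_0$ large.

*Step 4: cancellation.* The Fourier transform of $\varphi_\lambda$ is bounded and supported on $\lambda\le\|k\|\le4\lambda$. Fix such a $k$, and parametrize a cell by $(a^\circ+ru,\ b^\circ+rv)$. There, $k^{\mathsf T}Z_\lambda$ is the sum of a function of $u$, a function of $v$, and $\|k\|r^2u^{\mathsf T}Hv$, with $H$ as in Lemma 3.

The noise density times the indicator of $\{\Pi=\pi\}$ is a function of $u$ times a function of $v$, each bounded by $\kappa^m$. Since $\|k\|r^2\ge\sigma^2\lambda^{1/5}$, we can apply (8) on each cell and sum over the cells, whose total volume is $(2\sigma)^{mM}$. Using $m\le2\ell R$ and (6), we obtain

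$$|\widehat\nu_{\pi,\lambda}(k)|\le\big(\Gamma^\kappa\lambda^{-1/5}\big)^{R/2}\le\lambda^{-R/20}.$$

For $\kappa_0$ large, we have $R\ge40(M+1)$ and $2^B\le N^{R/40}$. Fourier inversion then yields

$$\sum_\pi\|\nu_{\pi,\lambda}*\varphi_\lambda\|_\infty\le\kappa\,2^B\lambda^{M-R/20}\le\kappa/\lambda.\tag{11}$$

Now sum (10) and (11) over $\lambda$. By (9), each $\nu_\pi$ has a density $g_\pi+g'_\pi$ with $\sum_\pi\|g_\pi\|_\infty\le\kappa N^M$ and $\sum_\pi\|g'_\pi\|_1\le\kappa N^{-1/10}$. Integrating over the sets $E_\pi$ proves (7). ∎

In the other direction, coarse knowledge of a sensitive trajectory confines its starting point to a set of very small volume. From here on, constants may also depend on $h$.

**Lemma 5 (Volume of sensitive trajectories).** *Under Assumption 1, for every $h>0$ there are $T\ge1$ and $\rho,\kappa>0$ with the following property. Let $\tau=\lceil T/\mu\rceil$, fix any noise sequence, and let $\Phi_l$ be the map that performs $l\tau$ iterations of (1). For any $L\ge1$, $S>0$ and $v_1,\dots,v_L\in\mathbb R^M$,*

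$$\operatorname{vol}\big\{z\in U:\ \|\Phi_l(z)-v_l\|\le\rho\ \text{ for }1\le l\le L,\ \ \|D\Phi_L(z)\|\ge S\big\}\le\kappa\,e^{hTL/8}/S.\tag{12}$$

*Proof.* Fix an integer $r\ge\max\{2,32\delta/h\}$. Call $g:[0,1]\to\mathbb R^M$ a *unit curve* if its derivatives of orders $1,\dots,r$ have norm at most one. Restrictions to subintervals are always reparametrized affinely by $[0,1]$.

*Claim.* Let $g$ be a unit curve, and let the derivatives of $f:\mathbb R^M\to\mathbb R^M$ of orders $1,\dots,r$ be bounded by $A\ge1$. Then $\{t:\|f(g(t))\|\le1\}$ is covered by at most $\kappa_rA^{1/r}$ intervals on which $f\circ g$ is a unit curve. Here $\kappa_r$ depends only on $r$ and $M$.

Indeed, the chain rule gives $\|(f\circ g)^{(r)}\|=O(A)$. After cutting $[0,1]$ into $O(A^{1/r})$ equal pieces, the $r$-th derivative is at most one. On each piece, the curve is a polynomial $P$ of degree less than $r$ plus a remainder whose derivatives of orders $0,\dots,r$ are at most one. The points to be covered lie in $\{\|P\|\le2\}$, which is a union of at most $2r$ intervals. On each of these, equivalence of norms on polynomials bounds all derivatives of the reparametrized $P$ by a constant. A bounded number of further cuts gives unit curves, proving the claim.

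Let $\Psi_l$ perform the $l$-th block of $\tau$ iterations. Since $\mu\tau\le2T$, we have $\|D\Psi_l\|\le A\triangleq e^{2\delta T}$. As in Lemma 3, the higher derivatives of $\Psi_l$ are bounded uniformly in $\mu$. Choose $T$ with $\kappa_r\le e^{hT/16}$, so that $\kappa_rA^{1/r}\le e^{hT/8}$. Put $v_0=0$ and

$$f_l(w)=\big(\Psi_l(v_{l-1}+\rho w)-v_l\big)/\rho.$$

The derivative of $f_l$ of order $s$ carries a factor $\rho^{s-1}$. For small $\rho$, all derivatives of orders $1,\dots,r$ are therefore at most $A$.

Take a segment of length $\rho$ parallel to a coordinate vector $e$, and apply the claim successively to $f_1,\dots,f_L$. The points of the segment that meet the $L$ proximity conditions are covered by at most $e^{hTL/8}$ intervals. On each interval, $\Phi_L$ traces a curve of length at most $\rho$. The integral of $\|D\Phi_Le\|$ over these points is thus at most $\rho e^{hTL/8}$.

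If $\|D\Phi_L\|\ge S$, then $\|D\Phi_Le\|\ge S/\sqrt M$ for some coordinate vector $e$. Markov's inequality, Fubini's theorem on the bounded set $U$, and a sum over $e$ give (12). ∎

We now apply Lemma 4 just before a sensitive stretch of the trajectory, and Lemma 5 along that stretch.

**Theorem 1 (Quadratic barrier).** *Under Assumptions 1–3, for every $h>0$ there are $\varepsilon,c,\kappa>0$ such that the following holds for all $\mu\le\mu_0$ and $n\ge\kappa\mu^{-1}\ln(1/\mu)$. Every protocol with at most $c\mu n^2$ bits satisfies*

$$\mathbb P\big(\mathcal E_n\le\varepsilon^2\ \text{ and }\ S_n\ge e^{h\mu n}\big)\le e^{-c\mu n}.\tag{13}$$

*Proof.* Take $T,\rho,\tau$ from Lemma 5. Call $\tau,2\tau,\dots,L\tau$ the *checkpoints*, where $L=\lfloor n/\tau\rfloor\le\mu n$. The hypothesis on $n$ lets us assume that $\mu n$ exceeds any given constant. By clipping entries, we may also assume that all estimates lie in a fixed cube containing $U$.

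*Step 1: a short list of itineraries.* The iterates move by at most $\kappa\mu$ per step. There is thus an integer $w$, with $c_1\tau\le w\le\tau$ for a constant $c_1>0$, such that the $w$ iterates ending at any checkpoint $l\tau$ lie within $\rho/4$ of $z_{l\tau}$. Let $u_l$ be the average of the estimates at those $w$ times.

If $\|u_l-z_{l\tau}\|>\rho/2$, those times contribute at least $w\rho^2/16$ to $n\mathcal E_n$. When $\mathcal E_n\le\varepsilon^2$, this happens for at most $\vartheta L$ checkpoints, where $\vartheta=32\varepsilon^2/(c_1\rho^2)$.

Fix a finite product grid $\mathcal G$ in the cube, with rounding error at most $\rho/2$. Let each team append its part of every rounded $u_l$ to the transcript. This adds at most $\kappa\mu n$ bits.

Assign to the extended transcript the list of all $v\in\mathcal G^L$ that differ from the appended sequence in at most $\vartheta L$ places. For small $\varepsilon$, the size of the list is at most

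$$(e|\mathcal G|/\vartheta)^{\vartheta L}\le e^{h\mu n/8}.$$

When $\mathcal E_n\le\varepsilon^2$, some listed $v$ satisfies $\|z_{l\tau}-v_l\|\le\rho$ for every $l$.

*Step 2: locating a sensitive stretch.* Let $m=\lceil\theta n\rceil$, where $\theta\le h/(4\delta)$ is a small constant. Suppose that $S_n\ge e^{h\mu n}$, and take an interval attaining the maximum in (2). Trim it so that both ends are checkpoints and it starts no earlier than $m$. This removes at most $m+2\tau$ factors, each of norm at most $e^{\delta\mu}$. Since $\delta\mu(m+2\tau)<h\mu n/2$, there are checkpoints $m\le i<j$ with

$$\|\partial z_j/\partial z_i\|\ge e^{h\mu n/2}.\tag{14}$$

There are at most $(\mu n)^2$ possible pairs.

*Step 3: one pair.* Fix $(i,j)$. Condition on the coins and on all noise outside the window $i-m+1,\dots,i$. The evolution after time $i$ is now a fixed function of $z_i$.

For an extended transcript $\pi$, let $E_\pi$ consist of the values of $z_i$ in $U$ for which (14) holds and the trajectory is within $\rho$ of some listed sequence at all checkpoints in $(i,j]$. By Lemma 5,

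$$\operatorname{vol}E_\pi\le e^{h\mu n/8}\cdot\kappa e^{h\mu n/8}e^{-h\mu n/2}=\kappa e^{-h\mu n/4}.$$

If $\mathcal E_n\le\varepsilon^2$ and (14) holds, then $z_i\in E_\Pi$.

Apply Lemma 4 with $N=e^{h\mu n/(8M)}$. Condition (6) follows from

$$\frac{h\mu n}{8M}\ge\kappa_0\Big(\frac{c\mu n}{\theta}+\frac{\kappa\mu}{\theta}+\theta\mu n+\mu+\ln\frac1\mu\Big).$$

This holds if we take $\theta$ small, then $c$ small, and then $\mu n/\ln(1/\mu)$ large. Averaging over the conditioning and summing over the pairs bounds the probability in (13) by

$$\kappa(\mu n)^2\big(e^{-h\mu n/8}+e^{-h\mu n/(80M)}\big).$$

This is at most $e^{-c\mu n}$ for small $c$ and large $\mu n$. ∎

**Theorem 2 (Cost and horizon of tracking).** *Let Assumptions 1–3 hold.*

1. *Fix $\mu\le\mu_0$. There are protocols with $o(n^2)$ bits and $\mathbb E\,\mathcal E_n\to0$ if and only if $n^{-1}\ln S_n\to0$ in probability.*

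*Suppose in addition that the game is chaotic in the sense of (3). Fix a sufficiently small $\eta>0$, and let $\mu$ be sufficiently small.*

2. *For $n\ge\kappa\mu^{-1}\ln(1/\mu)$, the least number of bits that achieves $\mathbb E\,\mathcal E_n\le\eta$ is $\Theta(\mu n^2)$.*
3. *For $C\ge3M$, the largest $n$ for which $Cn$ bits achieve $\mathbb E\,\mathcal E_n\le\eta$ is*
$$\Theta\Big(\frac{C+\ln(1/\mu)}{\mu}\Big).$$

*The implied constants do not depend on $\mu$, $n$ or $C$, and Algorithm 1 attains both orders.*

*Proof.* If $n^{-1}\ln S_n\to0$ in probability, choose positive $h_n\to0$ with $\mathbb P(S_n>e^{h_nn})\to0$. Run Algorithm 1 with $q=\lceil3h_nn+\sqrt n\,\rceil$ and clip its outputs to a cube containing $U$. It uses $o(n^2)$ bits, and Lemma 1(3) gives $\mathbb E\,\mathcal E_n\to0$.

Otherwise, since $S_n\ge1$, there are $h,p>0$ with $\mathbb P(S_n\ge e^{h\mu n})\ge p$ for infinitely many $n$. Along these $n$, Theorem 1 gives $\mathbb E\,\mathcal E_n\ge\varepsilon^2(p-o(1))$ for any protocols with $o(n^2)$ bits. This proves the first claim.

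Now assume (3) and take $\eta\le\varepsilon^2/2$. For $n\ge\kappa\mu^{-1}\ln(1/\mu)$, a protocol with at most $c\mu n^2$ bits has

$$\mathbb E\,\mathcal E_n\ge\varepsilon^2\big(\tfrac34-e^{-c\mu n}\big)>\eta.$$

This gives the lower bound on bits. It also limits the horizon to $\mu^{-1}\max\{C/c,\ \kappa\ln(1/\mu)\}$.

Conversely, by Lemma 1(2), there is a constant $\kappa_\eta$ such that Algorithm 1 achieves $\mathcal E_n\le\eta$ whenever

$$q\ln2+\ln(1/\mu)\ge\delta\mu n+\kappa_\eta.$$

Take $q=O(\mu n)$ for the second claim and $q=\lfloor C/M\rfloor-3$ for the third. ∎

## 4. A Zero-Sum Example

It remains to show that (3) is compatible with our assumptions, even when the teams have exactly opposite costs.

**Theorem 3 (A chaotic zero-sum game).** *There are a compactly supported $C^\infty$ function $J$ on $\mathbb R^{16}\times\mathbb R^{16}$, a point $z_0$, and constants $\sigma,h,T_0,\mu_0>0$ with the following properties. The game $J^{(1)}=-J^{(2)}=J$ satisfies Assumptions 1 and 3. Moreover, $S_n\ge e^{h\mu n}$ for all $\mu\le\mu_0$, all $n\ge T_0/\mu$ and all noise sequences with entries in $[-\sigma,\sigma]$.*

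*Proof.*

*Step 1: an expanding flow.* Let $X$ generate the suspension flow of the torus automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ on its mapping torus $\Sigma$. This flow has a continuous invariant line field along which vectors grow exponentially. On the quotient by that line field, its derivative is bounded in forward time.

Embed the closed three-manifold $\Sigma$ in $\mathbb R^7$ by Whitney's theorem. Let $V_0$ be a compactly supported smooth field that equals $X(\xi^*)-(\xi-\xi^*)$ near $\Sigma$, where $\xi^*$ is the point of $\Sigma$ nearest to $\xi$. Its flow contracts the directions normal to $\Sigma$ at rate one.

*Step 2: a rotating frame.* For $u=(\omega,\zeta)\in\mathbb C\times\mathbb C^7\cong\mathbb R^{16}$ and a small $\epsilon>0$, define $\dot u=V(u)$ by

$$\dot\omega=(\jmath+1-|\omega|^2)\,\omega,\qquad\dot\zeta=\jmath\zeta+\omega\big[\epsilon V_0(\operatorname{Re}\bar\omega\zeta)-\jmath\operatorname{Im}\bar\omega\zeta\big].$$

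The cylinder $|\omega|=1$ is invariant and attracts at rate two. On it, writing $\bar\omega\zeta=\xi+\jmath\chi$ gives $\dot\xi=\epsilon V_0(\xi)$ and $\dot\chi=-\chi$. Thus $\Lambda'=\{|\omega|=1,\ \chi=0,\ \xi\in\Sigma\}$ is invariant, with exponentially contracting normal directions. The flow on $\Lambda'$ is the product of a rotation and the slowed suspension.

The rotation makes the *transposed* equation $\dot w=DV(u(t))^{\mathsf T}w$ exponentially stable along $\Lambda'$. To check this, let $\Omega$ and $O$ denote multiplication by $\jmath$ and by $\omega$. The matrix $DV$ is block triangular. Its diagonal blocks are $\Omega+OEO^{\mathsf T}$, with $E=\operatorname{diag}(-2,0)$ and $E=\operatorname{diag}(\epsilon DV_0,-I)$. Substituting $w=O\widetilde w$ turns each transposed block into $E^{\mathsf T}-2\Omega$, that is, into

$$\begin{pmatrix}-2&2\\-2&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\epsilon DV_0^{\mathsf T}&2I\\-2I&-I\end{pmatrix}.$$

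At $\epsilon=0$, both are constant Hurwitz matrices. Their quadratic Lyapunov functions remain valid for small $\epsilon$, which we now fix. The off-diagonal block is bounded, so the whole triangular system is uniformly exponentially stable.

*Step 3: the game.* Set $u=(x+y)/\sqrt2$, $w=(x-y)/\sqrt2$ and

$$J_0(x,y)=-w^{\mathsf T}V(u).$$

The flow $\phi_t$ of $\dot x=-\nabla_xJ_0$, $\dot y=\nabla_yJ_0$ becomes $\dot u=V(u)$, $\dot w=DV(u)^{\mathsf T}w$. By Step 2, the compact invariant manifold $\Lambda=\Lambda'\times\{w=0\}$ has exponentially contracting normal directions.

It also carries an exponentially expanding invariant line field $\mathcal L$. On the quotient $\mathbb R^{32}/\mathcal L$, the linearized flow is triangular, with one bounded block and one exponentially contracting block. It is therefore bounded in forward time.

*Step 4: robustness.* Fix $t_0\ge1$ so large that, on $\Lambda$, the map $D\phi_{t_0}$ contracts normal directions by a factor of at least four and has the following form in the splitting $\mathcal L\oplus\mathcal L^\perp$:

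$$\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad|A_{11}|\ge8,\qquad\|A_{22}\|\le|A_{11}|/4.$$

Choose $0<\beta\le1$ with $\beta\|A_{12}\|\le4$ on $\Lambda$, and consider the cones $\{\|v_2\|\le\beta|v_1|\}$. The matrix maps each cone into the cone with parameter $\beta/2$ and stretches its vectors by at least $2\sqrt2$. Extend the cones continuously to a neighborhood of $\Lambda$.

By compactness and Taylor's theorem, there is $\rho_0\in(0,1)$ such that, whenever $\operatorname{dist}(z,\Lambda)\le\rho_0$:

- $\operatorname{dist}(\phi_{t_0}(z),\Lambda)\le\rho_0/2$;
- any matrix within $\rho_0$ of $D\phi_{t_0}(z)$ maps the cone at $z$ into the cone at any point within $\rho_0$ of $\phi_{t_0}(z)$, and at least doubles the length of its vectors.

Let $U$ be a closed ball containing the unit neighborhood of all $\phi_t(z)$, for such $z$ and $0\le t\le t_0$. Take a small cubic form $P$ from Lemma 2. Let $J$ be $J_0+P$ times a smooth cutoff that equals one near $U$. Then Assumption 1 and (4) hold.

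Apply Gronwall's inequality to (1) and to its variational equation. Over $\lceil t_0/\mu\rceil$ iterations, the iterates and their derivatives in the starting point stay within $O(\mu+\sigma+\|P\|)$ of those of the flow. Choose $P$, $\sigma$ and $\mu_0$ to make this smaller than $\rho_0/2$, and start at $z_0\in\Lambda$.

By induction over these blocks of iterations, the recursion stays in $U$, ends every block within $\rho_0$ of $\Lambda$, and at least doubles a cone vector in every block. Hence

$$S_n\ge2^{\lfloor n/\lceil t_0/\mu\rceil\rfloor}.$$

The claim follows with $T_0=2t_0$ and $h=(\ln2)/(4t_0)$. ∎

To place this game in the setting of [1], take teams of any fixed sizes. Give each agent of team 1 the loss $J(x,y)+s^{\mathsf T}x$, and each agent of team 2 the loss $-J(x,y)+s^{\mathsf T}y$, with independent samples $s$ uniform on $[-\sigma,\sigma]^{16}$. The sample gradients are Lipschitz and bounded, and the noise has zero mean and bounded variance, as [1] requires. The team averages satisfy Assumption 2.

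For this game, a one-step perturbation bound of the order proved in [1] can be maintained forever with 96 cross-team bits per iteration. Yet on every topology, and for every strategy with a finite cross-team bit rate, $\liminf_n\mathbb E\,\mathcal E_n\ge\varepsilon^2$, with $\varepsilon$ independent of the step-size. This conclusion concerns the trajectory generated by the actual samples. It does not apply to matching only the distribution of that trajectory, or to links that carry exact real numbers.
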